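\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\left(#1\right)}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The worst-case constant of the efficient median of means estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best sub-Gaussian constant that a median of averages over subsets
of equal size can guarantee uniformly over all distributions with finite
variance. For sample size $N$ and confidence $1-e^{-t}$ with $1\ll t\ll N$, it
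equals $2.9208\ldots+o(1)$. This is more than twice the value $\sqrt2$ that
Minsker's efficient median of means attains for a fixed distribution with more
than two moments. The lower bound holds however the subsets are chosen and
weighted, provided that this is done independently of the data. It is attained
by Minsker's estimator when the subsets have size about $0.27N/t$ and consist of
a growing number of blocks. The proof rests on a sharp entropy inequality for
the median of a compound Poisson law.
\end{abstract}

\section{Introduction.}

Let $X_1,\ldots,X_N$ be i.i.d.\ with distribution $P$, mean $\mu$ and variance
$\sigma^2\in(0,\infty)$, and let $\mathcal P_2$ be the class of all such
distributions. The worst-case constant of an estimator $\wt\mu$ at confidence
$1-e^{-t}$ is
\[
C(\wt\mu,t):=\inf\Big\{C>0:\ \sup_{P\in\mathcal P_2}
\mathbb P\Big(|\wt\mu-\mu|>C\sigma\sqrt{t/N}\Big)\le e^{-t}\Big\}.
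\]
For $1\ll t\ll N$, its smallest possible value is $\sqrt2+o(1)$.
\citet{catoni} proved the lower bound and matched it when $\sigma$ is known, and
\citet{lv} matched it when $\sigma$ is unknown; see also \citet{vpz} for exact
error exponents under a known moment bound. For the median of means (MOM)
estimator \citep{ny,jvv,ams}, the standard distribution-free guarantee has the
constant $\sqrt{32}$ \citep[Theorem 2]{lm}. Bounds of the same type are known
for randomized and derandomized versions \citep{lcb,gr}.

\citet{minskerU,minsker} discovered that the median of averages over
\emph{overlapping} subsets reaches the constant $\sqrt2+o(1)$ in a range of
values of $t$. The second of these papers needs only $2+\eps$ moments. Its
$o(1)$ term depends on $P$, and Remark 1(b) there leaves the question of
uniformity open. One may therefore ask how close to $\sqrt2$ a distribution-free
guarantee can be brought by a good choice of overlapping subsets.

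This note answers the question for subsets of equal size. No choice gives a
constant below $2.9208\ldots$, and the estimator of \citet{minsker}, suitably
tuned, attains this value. We also find the exact constant of that estimator
when the subset size is any larger fixed multiple of $N/t$.

The lower bound comes from Poisson observations with a small mean. Laws with
rare jumps are familiar extremal examples: they appear in the lower bounds of
\citet{catoni} for the sample mean, and in the problem of \citet{samuels},
recently settled by \citet{ling}. Most of our work goes into showing that no
other law is worse. This requires a sharp bound on how far the median of a
compound Poisson law can move under a change of intensity of given relative
entropy. Transportation inequalities for Poisson measures \citep{msww} give
related bounds for expectations, but we are not aware of an earlier sharp bound
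for the median.

\subsection{Notation.}

We write $[n]=\{1,\ldots,n\}$, $z_+=\max(z,0)$, $z\wedge z'=\min(z,z')$ and
$\log^+z=\log\max(z,1)$. The relation $a_N\ll b_N$ means that $a_N/b_N\to0$.
The Kullback--Leibler divergence is $\KL$, and $\Poi(\lambda)$ is a Poisson
variable with mean $\lambda$. Throughout,
\[
r:=\log 2,\qquad c(s):=s-1+e^{-s}.
\]
The decimal bounds in the proofs are obtained by evaluating elementary functions
at the indicated points.

\section{Main results.}

For $J\subseteq[N]$, let $\bar X_J$ be the average of the $X_i$, $i\in J$. Let
$\mathcal D$ be a probability measure on the subsets of $[N]$ of cardinality
$m$, either fixed or random and independent of the data. Any median of the law
of $\bar X_J$ under $J\sim\mathcal D$ will be called a \emph{median of
$m$-averages}.

The estimator of \citet{minsker} belongs to this family. Let
$m=\lfloor N/k\rfloor$, let $l$ divide $m$, and put $n=lk$. Let $Z_1,\ldots,Z_n$
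be the averages over $n$ disjoint blocks of $m/l$ observations each. Then
\[
\wh\mu_N:=\med\Big(\frac1l\sum_{j\in J}Z_j:\ J\subseteq[n],\ |J|=l\Big).
\]
The case $l=1$ is the classical MOM, and $l=m$ is the permutation-invariant
estimator of \citet{minskerU}. We write $\wh\mu_{N,T}$ for the version that uses
only $T$ sets $J$, drawn uniformly and independently.

For $\theta>0$, define
\[
x_\theta:=\sqrt{e^\theta/r}-\sqrt{re^{-\theta}},\qquad
h_\theta:=r\,c(\theta),\qquad L(\theta):=x_\theta^2/h_\theta .
\]
Both $x_\theta$ and $h_\theta$ increase with $\theta$. The derivative
$L'(\theta)$ has the sign of $(e^\theta+r)\theta-2(e^\theta-1)$. This is a
strictly convex function of $e^\theta$ that vanishes at $\theta=0$ with negative
slope. Hence $L$ decreases up to a point $\theta_*$ and increases afterwards,
where
\begin{equation}\label{eq:star}
\frac{\theta_*}{c(\theta_*)}=\frac{2}{1-re^{-\theta_*}}<2.66,\qquad
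2.81<e^{\theta_*}<2.82,\qquad x_{\theta_*}>1.516 .
\end{equation}
Put
\[
C_*:=\sqrt{L(\theta_*)}=2.9208\ldots,\qquad h_*:=h_{\theta_*}=0.270\ldots
\]
Finally, define $\Lambda$ on $[0,\infty]$ by $\Lambda(h_\theta)=L(\theta)$ and
$\Lambda(0)=\Lambda(\infty)=\infty$. All parameters below may depend on $N$.

\begin{theorem}\label{th:main}
Assume that $t\to\infty$ and $tm/N\to a\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Every sequence $\wt\mu_N$ of medians of $m$-averages satisfies
\[
\liminf_{N\to\infty} C^2(\wt\mu_N,t)\ge\Lambda(a)\ge C_*^2 .
\]
\item[(b)] If $h_*\le a<\infty$ and $l\to\infty$, then
$C^2(\wh\mu_N,t)\to\Lambda(a)$. The same holds for $\wh\mu_{N,T}$ whenever
$T\gg k$.
\end{enumerate}
In particular, if $1\ll t\ll N$, then the infimum of $C(\wt\mu,t)$ over all $m$
and all medians of $m$-averages converges to $C_*$. It is asymptotically
attained by $\wh\mu_N$ with $k=\lfloor t/h_*\rfloor\approx3.70\,t$ and
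$l\to\infty$.
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(a)] The theorem is consistent with that of \citet{minsker}, because our
least favorable law changes with $N$. For $a<\infty$, its standardized moment of
order $2+\eps$ is $O(m^{\eps/2})$. In that case the lower bound already holds on
the class where this moment is at most $a_N$, for any $a_N\gg m^{\eps/2}$. This
limits the uniform extension suggested in Remark 1(b) of that paper.
\item[(b)] In part (b), $l$ and $T/k$ may grow arbitrarily slowly. Thus slightly
more than order $t$ averages suffice to attain $C_*$. On the other hand, a fixed
$l$, and the classical MOM in particular, is strictly worse; see the end of the
proof of part (a).
\item[(c)] For $0<a<h_*$ we prove only a lower bound and do not claim that it is
sharp. It shows that such a choice of $m$ cannot be optimal.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
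The last assertion follows from (a) and (b) by passing to subsequences.

\medskip\noindent\emph{Part (a).}
In this part we write $k=N/m\ge1$, which need not be an integer. Let
$X_i\sim\Poi(\lambda/m)$ with $0<\lambda<1$, so that $\mu=\sigma^2=\lambda/m$.
Put $V=\mathcal D\{J:\bar X_J=0\}$. If $V<1/2$, then $\wt\mu_N\ge1/m$. Therefore
\begin{equation}\label{eq:lower}
\pr{V<1/2}>e^{-t}\quad\Longrightarrow\quad
C^2(\wt\mu_N,t)\ge\frac{(1-\lambda)^2}{\lambda}\cdot\frac kt .
\end{equation}
Given $\sum_iX_i=j$, the sample is multinomial, and $V$ has mean
$(1-1/k)^j\le e^{-j/k}$ whatever $\mathcal D$ is. By Markov's inequality, for
every $z>r$,
\begin{equation}\label{eq:plant}
\pr{V<1/2}\ge(1-2e^{-z})\,\pr{\Poi(\lambda k)\ge zk}.
\end{equation}

Suppose that $a=h_\theta\in(0,\infty)$, so that $k\to\infty$. Take
$0<\theta'<\theta$ and $\lambda=re^{-\theta'}$; then
$(1-\lambda)^2/\lambda=x_{\theta'}^2$. By Stirling's formula, the right side of
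\eqref{eq:plant} is $\exp(-k(z\log(z/\lambda)-z+\lambda+o(1)))$. As
$z\downarrow r$, this rate tends to $h_{\theta'}<a$. Hence \eqref{eq:lower}
gives $\liminf C^2\ge x_{\theta'}^2/h_\theta$, and we let
$\theta'\uparrow\theta$.

If $a=0$, take $\lambda=0.9$. Then $\pr{V<1/2}\ge1-2\E V=1-2e^{-0.9}>0$, and the
bound in \eqref{eq:lower} tends to infinity. If $a=\infty$, take $z=1$ and
$\lambda=e^{-t/(4k)}$. Since $\lceil k\rceil\le2k$,
\[
\pr{\Poi(\lambda k)=\lceil k\rceil}\ge e^{-k}(\lambda/2)^{2k}=e^{-t/2-o(t)},
\]
so \eqref{eq:lower} applies and its bound again tends to infinity.

To justify Remark 1(b), consider $\wh\mu_N$ with $l$ fixed and $a=h_\theta$.
Then $V<1/2$ as soon as the proportion of blocks with $Z_j=0$ is below
$2^{-1/l}$. For $\lambda=re^{-\theta}$, the exponential rate of this event is
$l$ times the divergence between the Bernoulli laws with means $2^{-1/l}$ and
$e^{-\lambda/l}$. By strict data processing, this is less than
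$l\KL(\Poi(r/l)\|\Poi(\lambda/l))=h_\theta$. We may thus use some
$\theta'>\theta$ above, and $\liminf C^2>\Lambda(a)$.

\medskip\noindent\emph{Part (b).}
The main tool is the following inequality, proved in section \ref{sec:thm2}.

\begin{theorem}\label{th:entropy}
Let $i$ range over a finite set, and let $y_i\in\mathbb R$, $\nu_i>0$ and
$q_i\ge0$, with $\sum_i\nu_iy_i^2\le1$. Let $\Pi_i\sim\Poi(q_i)$ be independent,
and put
\[
S:=\sum_iy_i(\Pi_i-\nu_i),\qquad
H:=\sum_i\Big(q_i\log\frac{q_i}{\nu_i}-q_i+\nu_i\Big).
\]
Then, for every $\theta\ge\theta_*$,
\[
H\ge h_\theta-\theta\log^+\big(2\,\pr{S<x_\theta}\big).
\]
In particular, $\pr{S\ge x_\theta}\ge1/2$ implies $H\ge h_\theta$.
\end{theorem}

Equality holds for a single index with $\nu=re^{-\theta}$, $y=\nu^{-1/2}$ and
$q=r$. In section \ref{sec:lem1} we deduce a version for sums of many small
independent terms.

\begin{lemma}\label{lem:array}
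Let $\theta\ge\theta_*$, $0<\eps<h_\theta$ and $\delta=\eps/(10\theta)$. There
is an integer $d$ with the following property. Let $P_1,\ldots,P_d$ be centered,
finitely supported laws whose variances are at most $2/d$ each and sum to at
most $1$. If $\xi_j\sim Q_j$ are independent and
$\sum_j\KL(Q_j\|P_j)\le h_\theta-\eps$, then
\[
\pr{\xi_1+\ldots+\xi_d\ge x_\theta+\eps}\le1/2-4\delta .
\]
\end{lemma}

We will also use the standard consequence of data processing that, for any event
$E$,
\begin{equation}\label{eq:ent}
Q(E)\le\frac{\KL(Q\|P)+\log2}{\log(1/P(E))}.
\end{equation}

Fix $\theta,\eps,\delta,d$ as in the lemma. The variables
$Y_j=\sqrt m(Z_j-\mu)/(l\sigma)$ are i.i.d., centered, and have variance $1/l$.
Let $U$ be the proportion of the $l$-subsets $J\subseteq[n]$ for which
$\sum_{j\in J}Y_j\ge x_\theta+2\eps$. If
$\wh\mu_N-\mu\ge(x_\theta+2\eps)\sigma/\sqrt m$, then $U\ge1/2$.

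We first reduce the order of this U-statistic from $l$ to $d$, by a variant of
the averaging argument of \citet{hoeffding}. For $l\ge d$, write
$l=l_1+\ldots+l_d$ with integers $1\le l_j\le2l/d$. Partition $[n]$ uniformly at
random into sets $B_{ij}$ of size $l_j$, where $i\in[k]$ and $j\in[d]$. Let
$\xi_{ij}$ be the sum of the $Y$'s over $B_{ij}$, and put
\[
U':=k^{-d}\sum_{i_1,\ldots,i_d\in[k]}
I\{\xi_{i_11}+\ldots+\xi_{i_dd}\ge x_\theta+2\eps\}.
\]
The conditional mean of $U'$ given the data is $U$. Since $U'\le1$, it follows
that
\begin{equation}\label{eq:reduce}
\pr{U\ge1/2-2\delta}\le\delta^{-1}\,\pr{U'>1/2-3\delta}.
\end{equation}
The $\xi_{ij}$ are independent and centered, with variances $l_j/l$.

Next we discretize. Choose $R>1$ with $(h_\theta+\log2)/\log R^2\le\delta$.
Split $[-R,R]$ into finitely many intervals of length at most $\eps/d$, and add
the two remaining half-lines. Replace each $\xi_{ij}$ by its conditional mean
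given the cell that contains it. Let $P_j$ be the law of the new variables in
column $j$, and let $Q_j$ be their empirical measure. The $P_j$ satisfy the
assumptions of Lemma \ref{lem:array}. By the method of types
\citep[Chapter 11]{ct}, the event $\sum_j\KL(Q_j\|P_j)\le h_\theta-\eps$ fails
with probability at most $(k+1)^{O(1)}e^{-k(h_\theta-\eps)}$. The implied
constant depends only on $\theta$ and $\eps$.

Suppose that this event holds. The set where some coordinate lies outside
$[-R,R]$ has probability at most $R^{-2}$ under $\prod_jP_j$, hence at most
$\delta$ under $\prod_jQ_j$ by \eqref{eq:ent}. Off this set, discretization
changes the sum by at most $\eps$. Lemma \ref{lem:array} therefore gives
$U'\le1/2-3\delta$. Combining this with \eqref{eq:reduce}, and repeating the
argument for $-X_i$, we obtain
\begin{equation}\label{eq:upper}
\sup_{P\in\mathcal P_2}
\pr{|\wh\mu_N-\mu|\ge(x_\theta+2\eps)\frac{\sigma}{\sqrt m}}
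\le e^{-k(h_\theta-\eps-o(1))}\qquad\text{as }k,l\to\infty .
\end{equation}
If $U<1/2-2\delta$, then by Hoeffding's inequality the corresponding proportion
among $T$ sampled sets reaches $1/2$ with probability at most $e^{-8\delta^2T}$.
So \eqref{eq:upper} also holds for $\wh\mu_{N,T}$ when $T\gg k$.

Under the assumptions of (b), we have $m\to\infty$, $t/k\to a$ and $k\to\infty$.
If $h_\theta-\eps>a$, the right side of \eqref{eq:upper} is eventually below
$e^{-t}$, so $\limsup C^2\le(x_\theta+2\eps)^2/a$. Letting $\eps\downarrow0$ and
then $h_\theta\downarrow a$ gives $\limsup C^2\le\Lambda(a)$. Part (a) supplies
the matching lower bound.
\end{proof}

\section{Proof of Lemma \ref{lem:array}.}\label{sec:lem1}

We compare the sum with its accompanying compound Poisson law, following the
classical method of \citet{gk}. Suppose that there is a counterexample for every
$d$. Let $\nu=\sum_jP_j$ and $q=\sum_jQ_j$, and let $\nu_i$ and $q_i$ be their
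masses at the atoms $y_i$ of $\nu$. Then $\sum_i\nu_iy_i=0$ and
$\sum_i\nu_iy_i^2\le1$, and $H\le h_\theta-\eps$ by the log-sum inequality.
Theorem \ref{th:entropy} gives
\begin{equation}\label{eq:acc}
\pr{S\ge x_\theta}\le1-\tfrac12e^{\eps/\theta}\le1/2-5\delta .
\end{equation}

Let $f_j$ be the characteristic function of $Q_j$. The characteristic functions
of $\sum_j\xi_j$ and $S$ are $\prod_jf_j$ and $\prod_je^{f_j-1}$, and they
differ by at most $\frac12\sum_j|f_j-1|^2$. By the Cauchy--Schwarz inequality
and the bound $\int(\sqrt{dQ_j}-\sqrt{dP_j})^2\le\KL(Q_j\|P_j)$,
\[
|f_j(s)-1|\le\frac{s^2}{d}
+\Big(2\KL(Q_j\|P_j)\int|e^{\mathrm isy}-1|^2\,d(P_j+Q_j)(y)\Big)^{1/2}.
\]
By Chebyshev's inequality and \eqref{eq:ent}, both $P_j$ and $Q_j$ converge to
the point mass at $0$ as $d\to\infty$, uniformly in $j$. So the last integral
tends to $0$ uniformly in $j$, and $\sum_j|f_j(s)-1|^2\to0$ for every $s$.

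The same two inequalities show that the sums $\sum_j\xi_j$ are tight. Along a
subsequence, $\sum_j\xi_j$ and $S$ therefore have a common weak limit. This
limit gives mass at least $1/2-4\delta$ to $[x_\theta+\eps,\infty)$. By
\eqref{eq:acc}, it gives mass at most $1/2-5\delta$ to $(x_\theta,\infty)$, a
contradiction. \qed

\section{Proof of Theorem \ref{th:entropy}.}\label{sec:thm2}

Write $x=x_\theta$ and $\lambda=re^{-\theta}$, so that
$x=(1-\lambda)/\sqrt\lambda$. We keep $y$ and $\nu$ fixed and consider the worst
$q$. The first-order conditions express $\log(q_i/\nu_i)$ through the influence
of a jump $y_i$ on the event $\{S\ge x\}$. An exact identity then turns lower
bounds on the overshoot $\E(S-x)_+$ into upper bounds on $x$.

We repeatedly use the Poisson identities of Chen--Stein and Margulis--Russo type
\citep[see][]{lp}. For $f$ of polynomial growth,
\begin{equation}\label{eq:mecke}
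\E\big[(\Pi_i-q_i)f(S)\big]=q_i\,\E\big[f(S+y_i)-f(S)\big],\qquad
\partial_{q_i}\E f(S)=\E\big[f(S+y_i)-f(S)\big].
\end{equation}

\subsection{An extremal counterexample.}

Put $p=\pr{S<x}$, $u=1-p$ and $\rho=-\log p$, and define
\[
\Gamma(\rho):=h_\theta-\int_{\rho\wedge r}^r
\max\big(\theta_*,\log(v/\lambda)\big)\,dv .
\]
The integrand is at most $\theta$, so it suffices to prove that
$H\ge\Gamma(\rho)$.

Suppose that this fails for some $q$. Since $H$ is coercive and $\Gamma$ is
bounded, we may choose $q$ to minimize $H-\Gamma(\rho)$, and then
$H<\Gamma(\rho)$. The function $\Gamma(\rho)$ is Lipschitz in $p$, hence in $q$,
whereas $\partial_{q_i}H=-\infty$ at $q_i=0$. So all $q_i$ are positive. At
$q=\nu$, Cantelli's inequality gives $p\ge x^2/(1+x^2)>1/2$. In particular,
$p>0$ at the minimizer as well. Define the influences
\[
g_i:=\partial_{q_i}\rho=1-\pr{S+y_i<x}/p ,
\]
and note that $g_i\le1$ and $g_iy_i\ge0$, with $g_i=0$ if $y_i=0$.

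The first-order conditions read
\begin{equation}\label{eq:foc}
q_i=\nu_ie^{\gamma g_i}\ \text{ for all } i,\qquad\text{and hence}\qquad
H=\sum_iq_i\,c(\gamma g_i).
\end{equation}
Here $\gamma=\Gamma'(\rho)$ if $\rho\ne r$. If $\rho=r$, the objective is
locally the maximum of two $C^1$ functions, so a convex combination of their
gradients vanishes, and $\gamma\in[0,\theta]$. The value $\gamma=0$ is
impossible: it would give $q=\nu$, hence $\rho<r$ and $\gamma\ge\theta_*$. Two
cases remain:
\[
\rho<r,\quad\gamma=\max\big(\theta_*,\log(\rho/\lambda)\big);
\qquad\text{or}\qquad \rho=r,\quad0<\gamma\le\theta .
\]
Also $u>0$, because $\Gamma(0)=\lambda e^{\theta_*}(c(\theta_*)-\theta_*)<0\le H$.

Let $\omega:=\E(S-x)_+$. By \eqref{eq:mecke},
$\E[\Pi_iI\{S\ge x\}]=q_i(u+pg_i)$. Expanding
$\omega=\E[(S-x)I\{S\ge x\}]$, we get
\[
x=\sum_iq_iy_i\Big(1-e^{-\gamma g_i}+\frac pu\,g_i\Big)-\frac\omega u .
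\]
Call a function $w$ \emph{admissible} if $\omega\ge u\sum_iq_iy_iw(g_i)$. Since
$\sum_iq_ie^{-\gamma g_i}y_i^2\le1$, the Cauchy--Schwarz inequality gives, for
every admissible $w$,
\begin{equation}\label{eq:key}
x^2\le\sum_iq_i\Psi(g_i)^2,\qquad
\Psi(g):=e^{\gamma g/2}\Big(1-e^{-\gamma g}+\frac pu\,g-w(g)\Big).
\end{equation}
In each case we will find $w$ for which the sum is strictly less than $x^2$.

To compare $\Psi(g)^2$ with $c(\gamma g)$, we use the functions
\[
M(s):=\frac{2|\sinh(s/2)|}{\sqrt{c(s)}},\qquad
K(s):=\frac{|s|e^{s/2}}{\sqrt{c(s)}},\qquad M(0)=K(0)=\sqrt2 .
\]

\begin{lemma}\label{lem:calc}
We have $K(s)\le\sqrt2e^{2s/3}$ for all $s$, and $M(s)\le\sqrt2$ for $s\le0$.
For $s>0$,
\[
K-M=e^{s/2}\sqrt{c},\qquad M'=\frac{\alpha K}2,\qquad K'=\frac{(1+\alpha)K}2,
\qquad\text{where }\ \alpha(s):=\frac2s-\frac{c'(s)}{c(s)}\ge\frac1{3+s}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $c(s)/s^2=\int_0^1(1-v)e^{-sv}dv\ge\frac12e^{-s/3}$,
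which is the bound on $K$. The bound on $M$ is equivalent to $\sinh s\le s$. The
three identities follow by direct calculation from $c+c'=s$. Finally,
$\alpha(s)$ is the mean of the density on $[0,1]$ proportional to
$(1-v)e^{-sv}$. The ratio of this density to the one proportional to
$(1-v)^{1+s}$ is increasing, and the latter has mean $1/(3+s)$.
\end{proof}

\subsection{The case \texorpdfstring{$\rho<r$}{rho<r}.}

Write $\rho=z\lambda e^\gamma$. Then $0<z\le1$, and $z=1$ unless
$\gamma=\theta_*$. The definition of $\Gamma$ gives
\begin{equation}\label{eq:gamma}
0\le H<\Gamma(\rho)=\lambda e^\gamma\big(c(\gamma)-\gamma(1-z)\big)
\le\rho\,c(\gamma).
\end{equation}
Let $\chi(g)=I\{g>0\}\,c(\gamma g)/c(\gamma)$ and $\chi_i=\chi(g_i)\in[0,1]$. By
\eqref{eq:foc} and \eqref{eq:gamma}, $\sum_iq_i\chi_i\le\rho$.

For $v\in[0,1]$, let $S_v$ be defined as $S$, but with intensities
$q_i(1-v\chi_i)$. We obtain $S$ from $S_v$ by adding independent jumps of total
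rate at most $v\rho$, so $\pr{S_v<x}\le pe^{v\rho}$. For $y>0$ we have
$(S_v+y-x)_+-(S_v-x)_+\ge yI\{S_v\ge x\}$. Integrating \eqref{eq:mecke} along
this path yields
\[
\omega\ge\sum_iq_i\chi_iy_i\int_0^1(1-pe^{v\rho})\,dv
=\Big(1-\frac u\rho\Big)\sum_iq_i\chi_iy_i .
\]
Thus $w=w_0\chi$ is admissible, where $w_0=1/u-1/\rho$. This number is the mean
of the density on $[0,1]$ proportional to $e^{\rho v}$. It increases with
$\rho$, so $w_0\le2-1/r<0.558$.

For $0\le g\le1$ we have $\Psi(g)=F(\gamma g)\sqrt{c(\gamma g)}$, where
\[
F:=M+\frac{p}{u\gamma}K-\frac{w_0}{c(\gamma)}(K-M).
\]
We have $p>u$ and $\gamma\ge\theta_*>1$, and $\gamma/c(\gamma)$ is decreasing in
$\gamma$. By Lemma \ref{lem:calc} and \eqref{eq:star}, on $(0,\gamma]$,
\[
\frac{2\gamma F'}{K}\ge\frac{1+\gamma}{3+\gamma}+1-\frac{w_0\gamma}{c(\gamma)}
\ge\frac32-0.558\cdot2.66>0 .
\]
For $g<0$, the same lemma gives $|\Psi(g)|\le F(0)\sqrt{c(\gamma g)}$. Hence
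\eqref{eq:key} implies $x\le F(\gamma)\sqrt H$. Now
$F(\gamma)\sqrt{c(\gamma)}=\Psi(1)=e^{\gamma/2}/\rho-e^{-\gamma/2}$, so
\eqref{eq:gamma} gives
\[
x<\frac{1/z-\lambda}{\sqrt\lambda}
\Big(1-\frac{\gamma}{c(\gamma)}(1-z)\Big)^{1/2}.
\]
If $z=1$, the right side equals $x$. If $z<1$, then $\gamma=\theta_*$, and
$\gamma/c(\gamma)\ge2/(1-\lambda)$ by \eqref{eq:star}. The square root is then
at most $1-(1-z)/(1-\lambda)=(z-\lambda)/(1-\lambda)$. Since
$(1/z-\lambda)(z-\lambda)\le(1-\lambda)^2$, the right side is again at most $x$.
Both alternatives are contradictory.

\subsection{Influences and overshoot when \texorpdfstring{$\rho=r$}{rho=r}.}

From now on $p=u=1/2$ and $H<h_\theta$, and
$g_i=2\,\pr{S+y_i\ge x}-1\in[-1,1]$. Set
\[
b:=\sqrt{2(\sqrt2-1)}=0.91017\ldots,\qquad\tau:=\frac38,\qquad
\kappa:=1-\frac1{2r}=0.27865\ldots,
\]
and redefine $\chi(g):=(g-\tau)_+/(1-\tau)$ and $\chi_i:=\chi(g_i)$.

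\begin{lemma}\label{lem:infl}
We have $\sum_iq_ig_i^2\le b^2$ and $\sum_iq_i\chi_i\le r$.
\end{lemma}

\begin{proof}
We use the theorem of \citet{ak} at edge density $1/2$, in the form given by
\citet[Theorem 1.3]{rw}: if $\xi,\xi'$ are i.i.d.\ real random variables and $f$
is a symmetric $[0,1]$-valued function with $\E f(\xi,\xi')=1/2$, then
$\E\big(\E[f(\xi,\xi')\mid\xi]\big)^2\le2^{-3/2}$.

Split $\Pi_i=\Pi_i'+\Pi_i''$ into i.i.d.\ halves, so that $S=\xi+\xi'$ with
$\xi=\sum_iy_i(\Pi_i'-\nu_i/2)$. Then $\pr{S\ge x\mid\xi}$ has variance at most
$(\sqrt2-1)/4$. By \eqref{eq:mecke}, its covariance with $\Pi_i'$ is $q_ig_i/4$.
Bessel's inequality gives $\sum_iq_ig_i^2/8\le(\sqrt2-1)/4$, which is the first
claim.

For the second claim, let $z=\sum q_i$ and $G=\sum q_ig_i$, where both sums run
over the $i$ with $g_i>\tau$. We must show that $G\le\tau z+(1-\tau)r$. This is
clear for $z\le r$, because $G\le z$. For $z\ge3.2$ it follows from
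$G\le b\sqrt z$, since $b\sqrt z-\tau z$ is decreasing there and
$b\sqrt{3.2}<1.629<1.633<3.2\tau+(1-\tau)r$.

For the remaining $z$, let $\Pi\sim\Poi(z)$ be the sum of the corresponding
$\Pi_i$. The sign $2I\{S\ge x\}-1$ has mean zero and covariance $G$ with $\Pi$.
So $G$ is bounded by each of
\[
\E|\Pi-1|=z-1+2e^{-z},\qquad \E|\Pi-2|=z-2+(4+2z)e^{-z}.
\]
Both are convex in $z$. We use the first on $[r,1.7]$ and the second on
$[1.7,3.2]$, and check the endpoints. At $z=r$ there is equality. At $z=1.7$
both are below $1.066$, while $\tau z+(1-\tau)r>1.070$. At $z=3.2$ the second is
below $1.624$.
\end{proof}

The next lemma bounds the overshoot created by small jumps of either sign. For
$z=\sin^2\beta$ with $0\le\beta\le\pi/2$, and for $\varphi\ge0$, put
\[
\Omega(z,\varphi):=2\int_0^\beta\sin^2(\beta-v)(1-v\varphi)\,dv
=\beta-\sqrt{z(1-z)}-\frac\varphi2(\beta^2-z).
\]
This function is nonincreasing in $\varphi$. For $\varphi\le2/\pi$ it is
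nonnegative and convex in $z$. Indeed, $\sin^2((\beta-v)_+)$ is a $C^1$ function
of $z\in(0,1)$ that vanishes for $z\le\sin^2v$ and equals
$z\cos^2v+(1-z)\sin^2v-\sqrt{z(1-z)}\sin2v$ otherwise. The tangents at $z=0.3$
and $z=0.6$ give
\begin{equation}\label{eq:tangent}
\Omega(z,0.42)\ge0.599z-0.066,\qquad\Omega(z,0.42)\ge1.054z-0.276 .
\end{equation}

\begin{lemma}\label{lem:hell}
Let $W=\xi+\sum_iy_i\Pi_i'$, where $\Pi_i'\sim\Poi(q_i')$, $\xi$ is bounded, and
all these variables are independent. If $\varphi_iy_i\ge0$ and
$\sum_iq_i'\varphi_i^2\le1$, then
\[
\E(W-x)_+\ge\sum_iq_i'y_i\varphi_i\,
\Omega\big(\pr{W+(y_i\wedge0)\ge x},(\varphi_i)_+\big).
\]
\end{lemma}

\begin{proof}
For $v\in[0,\pi/2]$, let $\mathbb P_v$ correspond to the intensities
$q_i'(1-v\varphi_i)_+^2$. The Hellinger affinity between $\mathbb P_0$ and
$\mathbb P_v$ is at least $e^{-v^2/2}\ge\cos v$. Suppose that an event has
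probability $\sin^2\beta$ under $\mathbb P_0$ and $\sin^2\beta_v$ under
$\mathbb P_v$. Data processing gives $\cos(\beta-\beta_v)\ge\cos v$, so
$\beta_v\ge\beta-v$. By \eqref{eq:mecke} and the convexity of the positive part,
\[
-\frac{d}{dv}\E_v(W-x)_+\ge
2\sum_iq_i'y_i\varphi_i(1-v\varphi_i)_+\,
\mathbb P_v\big(W+(y_i\wedge0)\ge x\big).
\]
All terms are nonnegative. Integrate over $v$, and use
$(1-v\varphi_i)_+\ge1-v(\varphi_i)_+$.
\end{proof}

We now construct two admissible functions. The first gives more for small $g$.
The second loses nothing on the extremal example.

\begin{lemma}\label{lem:adm}
The following functions are admissible:
\[
w_1(g)=\begin{cases}g\,(0.45-0.6|g|)_+,&g<0,\\ 0.486\,g,&g\ge0,\end{cases}
\qquad
w_2(g)=\begin{cases}g\,(0.364-|g|)_+,&g<0,\\ 0.364\,g,&0\le g\le\tau,\\
2\kappa\chi(g)+0.364\,\tau\,(1-\chi(g)),&g>\tau.\end{cases}
\]
\end{lemma}

\begin{proof}
For $w_1$, apply Lemma \ref{lem:hell} to $W=S$ with $\varphi_i=g_i/b$, as Lemma
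\ref{lem:infl} allows. For $g>0$, use $2\Omega(1/2,1/b)/b>0.486$. For $g<0$, the
first bound in \eqref{eq:tangent} gives
$2\Omega((1+g)/2,0)/b\ge(0.45-0.6|g|)_+$.

For $w_2$, separate from $S$ the jumps with intensities $q_i\chi_i$. These jumps
are positive and have total rate at most $r$, by Lemma \ref{lem:infl}. Add jumps
of size $0$ to make the rate exactly $r$. Then $S$ has the law of $W_\Pi$, where
$\Pi\sim\Poi(r)$ and $W_j=W_0+\xi_1+\ldots+\xi_j$. Here $W_0$ is defined as $S$
but with intensities $q_i(1-\chi_i)$, the $\xi_j\ge0$ are i.i.d.\ with
$r\,\E\xi_1=\sum_iq_i\chi_iy_i$, and $\Pi,W_0,\xi_1,\xi_2,\ldots$ are
independent.

Put $\omega_j=\E(W_j-x)_+$ and $z_j=\pr{W_j\ge x}$. Then
$\omega_{j+1}-\omega_j\ge z_j\E\xi_1$, so
\begin{align*}
\omega&=\omega_0+\sum_{j\ge0}\pr{\Pi>j}(\omega_{j+1}-\omega_j)\\
&\ge(1-\kappa)\omega_0+\kappa\omega_1
+\E\xi_1\Big[\big(\tfrac12-\kappa\big)z_0+\sum_{j\ge1}\pr{\Pi>j}z_j\Big].
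\end{align*}
The equalities $u=\pr{\Pi=0}=1/2$ give $\sum_{j\ge1}\pr{\Pi=j}(1-z_j)=z_0/2$.
The ratio $\pr{\Pi>j}/\pr{\Pi=j}$ decreases in $j$ and equals $1/r-1=1-2\kappa$
at $j=1$. Hence $\sum_{j\ge1}\pr{\Pi>j}(1-z_j)\le(\frac12-\kappa)z_0$, and the
bracket is at least $\sum_{j\ge1}\pr{\Pi>j}=r-\frac12=\kappa r$. We have shown
that
\begin{equation}\label{eq:hybrid}
\omega\ge\kappa\sum_iq_i\chi_iy_i+(1-\kappa)\omega_0+\kappa\omega_1 .
\end{equation}

Now apply Lemma \ref{lem:hell} to $W_0$ and $W_1$, with
$\varphi_i=(g_i\wedge\tau)/b<0.42$. Let $z_{ji}=\pr{W_j+(y_i\wedge0)\ge x}$.
Conditioning on $\Pi$ gives
\[
\frac{1+(g_i\wedge0)}2=\pr{S+(y_i\wedge0)\ge x}
\le\frac{z_{0i}+rz_{1i}+1-r}{2},
\]
that is, $z_{0i}+rz_{1i}\ge r+(g_i\wedge0)$. Use the first bound of
\eqref{eq:tangent} at $z_{0i}$ and the second at $z_{1i}$:
\[
(1-\kappa)\Omega(z_{0i},0.42)+\kappa\,\Omega(z_{1i},0.42)
\ge0.42(z_{0i}+rz_{1i})-0.125\ge0.166+0.42(g_i\wedge0).
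\]
The left side is also nonnegative. Since $2\cdot0.166/b>0.364$ and
$2\cdot0.42/b<1$, substitution into \eqref{eq:hybrid} gives
$2\omega\ge\sum_iq_iy_iw_2(g_i)$.
\end{proof}

\subsection{The case \texorpdfstring{$\rho=r$}{rho=r}.}

\emph{Suppose first that $\gamma\le0.85$.} Take $w=w_1$. For each
$g\in[-1,1]$, the quantity
\[
|\Psi(g)|=2\sinh(\gamma|g|/2)+|g-w_1(g)|\,e^{\gamma g/2}
\]
is nondecreasing in $\gamma$, so we may bound it at $\gamma=0.85$. For $g<0$,
the function $\min(1,0.55+0.6|g|)e^{-0.425|g|}$ is largest at $|g|=3/4$. Hence
\[
|\Psi(g)|\le|g|\Big(2\sinh0.425+\max\big(0.514e^{0.425},e^{-0.31875}\big)\Big)
\le1.663\,|g| .
\]
By \eqref{eq:key} and Lemma \ref{lem:infl}, $x\le1.663\,b<1.514$. This
contradicts \eqref{eq:star}.

\medskip\noindent\emph{Suppose now that $0.85\le\gamma\le\theta$.} Take $w=w_2$
and set
\[
A:=\begin{cases}8,&\gamma<\theta_*,\\ L(\gamma),&\gamma\ge\theta_*,\end{cases}
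\qquad B:=\big(L(\gamma)-A\big)c(\gamma).
\]
Since $L\ge C_*^2>8$, we have $A\ge8$ and $B\ge0$. We claim that
\begin{equation}\label{eq:point}
\Psi(g)^2\le f(g):=A\,c(\gamma g)+B\chi(g)\qquad\text{for all }g\in[-1,1].
\end{equation}
Equality holds at $g=1$, because $1-w_2(1)=1/r-1$, and therefore
\begin{equation}\label{eq:one}
\frac{\Psi(1)}{\sqrt{c(\gamma)}}
=M(\gamma)+\Big(\frac1r-1\Big)\frac{K(\gamma)}\gamma=\sqrt{L(\gamma)} .
\end{equation}
We check three ranges of $g$.

\smallskip\noindent(i) Let $g<0$. By Lemma \ref{lem:calc},
\[
\frac{|\Psi(g)|}{\sqrt{c(\gamma g)}}
\le\sqrt2\Big(1+\frac{\min(1,0.636+|g|)\,e^{-0.56|g|}}{0.85}\Big)\le2\sqrt2 ,
\]
since the numerator is largest at $|g|=0.364$, where it is below $0.82$.

\smallskip\noindent(ii) Let $0<g\le\tau$. Since $M$ and $K$ increase on
$[0,\infty)$,
\[
0\le\frac{\Psi(g)}{\sqrt{c(\gamma g)}}
\le M(\tau\gamma)+0.636\,\frac{K(\tau\gamma)}\gamma .
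\]
If $\gamma<\theta_*$, then $\gamma<1.04$. So $M(\tau\gamma)\le M(0.39)<1.516$
and $K(\tau\gamma)/\gamma\le\sqrt2e^{\gamma/4}/\gamma
\le\sqrt2e^{0.2125}/0.85<2.058$. The right side is then below $2.825<\sqrt8$. If
$\gamma\ge\theta_*>1$, integrating the bound on $K'/K$ from Lemma
\ref{lem:calc} gives
\[
\frac{K(\tau\gamma)}{K(\gamma)}
\le e^{-5\gamma/16}\sqrt{\frac{3+\tau\gamma}{3+\gamma}}
\le e^{-5/16}\sqrt{\frac{27}{32}}<0.68 .
\]
As $0.636\cdot0.68<1/r-1$, the right side is at most $\sqrt{L(\gamma)}$ by
\eqref{eq:one}.

\smallskip\noindent(iii) Let $\tau\le g\le1$. Here $g-w_2(g)$ is affine,
positive and increasing. So $\Psi>0$ and
$\Psi''=\gamma^2\Psi/4+\gamma e^{\gamma g/2}(1-w_2')>0$. On the other hand,
$\sqrt f$ is concave. Indeed, $2ff''\le(f')^2$ follows from
$\chi(g)\le g\chi'(g)$ and the inequalities $2cc''\le(c')^2$ and
$sc''(s)\le c'(s)$ for $s\ge0$. These last two are equivalent to $s\le\sinh s$
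and $s\le e^s-1$. Since $\Psi\le\sqrt f$ at $g=\tau$ and at $g=1$, the
inequality holds in between. This proves \eqref{eq:point}.

\smallskip
Combining \eqref{eq:key}, \eqref{eq:point}, \eqref{eq:foc} and Lemma
\ref{lem:infl}, we get $L(\theta)h_\theta=x^2\le AH+Br<Ah_\theta+Br$. Dividing
by $r$,
\begin{equation}\label{eq:last}
\big(L(\theta)-A\big)c(\theta)<\big(L(\gamma)-A\big)c(\gamma).
\end{equation}
If $\gamma\ge\theta_*$, the right side is zero, while the left side is
nonnegative because $L$ increases on $[\theta_*,\infty)$. If $\gamma<\theta_*$,
consider
\[
D(s):=(L(s)-8)c(s)=e^s/r^2-2/r+e^{-s}-8c(s).
\]
This function is convex on $[0.85,\infty)$, since $D''(s)=e^s/r^2-7e^{-s}>0$
there. Moreover, $D(0.85)<0.2<D(\log2.81)$ and $\theta>\log2.81$. Hence
$D(\gamma)\le\max(D(0.85),D(\theta))=D(\theta)$, which again contradicts
\eqref{eq:last}. All cases are excluded, and the theorem follows. \qed

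\end{document}
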